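# On the Iteration Complexity of ALM and ADMM without a Smooth Block: A Dual Error Bound for Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linearly constrained nonconvex problems, augmented Lagrangian methods with a fixed penalty have $\mathcal O(1/\epsilon^2)$ iteration complexity when one block of variables is smooth and unconstrained, or when the constraint set is convex and satisfies a constant rank condition. We show that neither condition is needed outside a lower-dimensional set of right-hand sides. Every block may carry a semialgebraic, or more generally definable, term that is nonconvex and discontinuous. The linearized multi-block ADMM with constant parameters still converges at this rate, from any starting point if the domain is convex and from a nearly feasible one otherwise. The classical two-block ADMM does so for weakly convex terms. The main tool is a Lipschitz bound for Lagrange multipliers that requires no constraint qualification. For semialgebraic data, its constant exceeds $\lambda$ only on a set of right-hand sides of volume $\mathcal O(1/\lambda)$.

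## 1. Introduction

We study the problem

$$
\text{minimize}\quad F(x)=f(x)+\sum_{i=1}^N g_i(x_i)\qquad\text{subject to}\quad Ax=\sum_{i=1}^N A_ix_i=b, \tag{1.1}
$$

where $x=(x_1,\dots,x_N)\in\mathbb R^n$, $b\in\mathbb R^m$, and $f$ is smooth and possibly nonconvex. The terms $g_i$ are extended-valued and are accessed through their proximal maps. Write $g=\sum_i g_i$ and $\mathcal X=\operatorname{dom}g$. Typical terms are semidefinite, orthogonality, rank and sparsity constraints, and $\ell_0$ or $\ell_q$ penalties.

When $g$ is the indicator function of a convex set, Zhang, Pu and Luo [36] asked whether a first-order method can solve (1.1) in $\mathcal O(1/\epsilon^2)$ iterations. This is the optimal order without the equality constraint [4, 11]. They obtained it under the constant rank constraint qualification (CRCQ), using a smoothed augmented Lagrangian method (ALM). We ask how much of this structure is necessary: the CRCQ, the convexity of $g$, and the smoothing.

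### 1.1. Existing Algorithms for Problem (1.1)

#### 1.1.1. ALM and ADMM

- **Convex case.** The alternating direction method of multipliers (ADMM) can diverge with three blocks [5]. Hong and Luo [15] restored convergence with a small dual step, under an error bound that relies on polyhedral structure.

- **Nonconvex case.** The analyses in [14, 16, 18, 20, 30] use a smooth unconstrained block, together with a range condition on its matrix. The optimality condition of that block expresses the multiplier as a Lipschitz function of the primal iterates. This argument is unavailable when every block is nonsmooth or constrained.

#### 1.1.2. Penalty Methods

A smooth block can be avoided by letting the penalty grow as $\epsilon\to0$. For convex $g$ under Slater's condition, this gives $\widetilde{\mathcal O}(\epsilon^{-5/2})$ complexity with accelerated inner loops [21] and $\mathcal O(\epsilon^{-3})$ for a variant of ADMM [19]. For nonconvex $g$, the known bounds include $\mathcal O(\epsilon^{-4})$ [29], and $\mathcal O(\epsilon^{-3})$ when one block is continuous and has a surjective matrix [33]. For convex constraints that are few in number, cutting planes on the multipliers come within logarithmic factors of the unconstrained rate [31].

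#### 1.1.3. Smoothed Proximal ALM

The smoothed method attains $\mathcal O(1/\epsilon^2)$ for boxes [34], for polyhedra [35], and for smooth convex inequalities under Slater's condition and the CRCQ [36]. Later work treats functional constraints under local regularity assumptions [27, 37]. All of these analyses use convex proximal subproblems.

### 1.2. Error Bound Analysis

The proofs in [34, 35, 36] rest on a homogeneous dual error bound. It comes from Hoffman's bound [13] for polyhedra and from the CRCQ in the nonlinear case.

For semialgebraic problems, some regularity holds generically. Ioffe's Sard theorem [17] gives bounded multipliers for almost every $b$. For convex sets, however, this is no more than Slater's condition provides. Drusvyatskiy, Ioffe and Lewis [9] obtain much more at critical points, but they also perturb the objective, which must be semialgebraic. A global analysis of ADMM needs a Lipschitz estimate between arbitrary nearly feasible points, including points on different pieces of a singular set.

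The closest geometric results concern stratifications. Verdier's condition exists in every o-minimal structure [22] and has been used in optimization [6], but it is local to pairs of strata. Lipschitz stratifications [24, 25] are uniform, and offer another route to the qualitative part of our bound for semialgebraic $g$. They can fail to exist once exponentials are allowed. We give a direct proof, using derivative estimates of the kind found in [26, 32].

### 1.3. Our Contribution

1. For every definable $g$ with bounded graph, multipliers satisfy a uniform Lipschitz bound unless $b$ lies in a closed set $\mathcal E$ of dimension less than $m$. For semialgebraic $g$, the constant has a tail estimate that does not depend on the coefficients of the defining polynomials (Theorem 1).

2. For $b\notin\mathcal E$, the linearized ALM and ADMM converge in $\mathcal O(1/\epsilon^2)$ iterations, with constant parameters and no smoothing (Theorem 2). The set $\mathcal E$ does not depend on $f$, and $f$ need not be definable.

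3. For convex sets and $b\notin\mathcal E$, the dual error bound of [36] holds globally and without the CRCQ (Corollary 1).

4. For $b\notin\mathcal E$, the classical ADMM converges at the same rate for two nonsmooth weakly convex blocks (Theorem 3).

To our knowledge, Theorem 2 is the first guarantee of this order that allows general nonconvex nonsmooth terms in all blocks. As in [36], the constants depend on the constraints. The theorems say nothing about $b\in\mathcal E$, and a structured choice such as $b=0$ may be exceptional.

## 2. Main Result

### 2.1. Notations

- $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{vol}$ is Lebesgue measure. The Jacobian of a map $h$ is $Jh$.
- $\hat\partial g(x)$ is the set of $v$ with $g(x')\ge g(x)+\langle v,x'-x\rangle+o(\|x'-x\|)$. The limiting subdifferential $\partial g(x)$ consists of the limits of $v_k\in\hat\partial g(x_k)$ with $(x_k,g(x_k))\to(x,g(x))$; see [28].
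- For $x,x'\in\mathcal X$, let $d(x,x')=\|(x-x',\,g(x)-g(x'))\|$. For an indicator function, $d(x,x')=\|x-x'\|$.
- *Definable* refers to a fixed o-minimal structure on the real field [8]. Semialgebraic sets and functions are definable. So are those built with $\exp$ and $\log$, in a suitable structure.

### 2.2. Stationary Solutions of Problem (1.1)

**Definition 1.** A point $x\in\mathcal X$ is an *$\epsilon$-stationary solution* if $\|Ax-b\|\le\epsilon$ and there are $y\in\mathbb R^m$ and $\xi\in\nabla f(x)+A^Ty+\partial g(x)$ with $\|\xi\|\le\epsilon$. When $\epsilon=0$, we call $(x,y)$ a *KKT point*.

For the indicator function of a convex set, this is the notion used in [36].

### 2.3. The Linearized ALM and ADMM

For a penalty $\gamma$, define

$$
H(x;y)=f(x)+y^T(Ax-b)+\frac\gamma2\|Ax-b\|^2,\qquad L(x;y)=H(x;y)+g(x).
$$

Let $x^t(i)=(x_1^{t+1},\dots,x_{i-1}^{t+1},x_i^t,\dots,x_N^t)$, and let $L_f$ be the Lipschitz constant of $\nabla f$.

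> **Algorithm 1 (Linearized ADMM).** Choose $\alpha,\gamma>0$ and $x^0\in\mathcal X$. Set $y^0=0$ and $p=2(L_f+\gamma\|A\|^2)$. For $t=0,1,2,\dots$:
>
> 1. For $i=1,\dots,N$, choose
> $$x_i^{t+1}\in\arg\min_{x_i}\ g_i(x_i)+\langle\nabla_{x_i}H(x^t(i);y^t),x_i\rangle+\frac p2\|x_i-x_i^t\|^2 .$$
> 2. Set $y^{t+1}=y^t+\alpha(Ax^{t+1}-b)$.

For $N=1$ this is the unsmoothed proximal ALM discussed in [36].

### 2.4. Assumptions

**Assumption 1.**

1. Each $g_i$ is lower semicontinuous and definable. Its domain $\mathcal X_i$ is nonempty and compact, and $g_i$ is bounded on $\mathcal X_i$.
2. The function $f$ is $C^1$ near $\operatorname{conv}\mathcal X$. On $\operatorname{conv}\mathcal X$, its gradient is $L_f$-Lipschitz and satisfies $\|\nabla f\|\le G$.
3. $A\ne0$.

Fix $M\ge1$ with $\|(x,g(x))\|\le M/2$ on $\mathcal X$, so that $d\le M$. Let $\underline F=\min_{\mathcal X}F$.

We assume no constraint qualification. The regularity of $b$ is measured by the following number.

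**Definition 2.** We call $(x,y,w)$ a *KKT triple* if $0\in w+A^Ty+\partial g(x)$. The *condition number* $\kappa(b)\in[1,\infty]$ is the infimum of all $\lambda\ge1$ such that any two KKT triples $(x,y,w)$ and $(x',y',w')$ with $\|Ax-b\|<1/\lambda$ satisfy

$$
\|y\|\le\lambda(1+\|w\|), \tag{2.1}
$$

$$
\|y-y'\|\le\lambda\|w-w'\|+\lambda\big(1+\|w'+A^Ty'\|\big)\,d(x,x'). \tag{2.2}
$$

We call (2.1) the *weak* and (2.2) the *strong* multiplier bound. Both remain valid when $\lambda$ increases, and neither involves $f$.

### 2.5. Convergence Result

**Theorem 1.** Suppose Assumption 1.1 holds.

1. The set $\mathcal E=\{b:\kappa(b)=\infty\}$ is closed and definable, and has dimension less than $m$. In particular it has measure zero.
2. If $g$ is semialgebraic, then
$$\operatorname{vol}\{b:\kappa(b)>\lambda\}\le C_0/\lambda\qquad\text{for all }\lambda\ge1.$$
The constant $C_0$ depends only on $m$, $n$, upper bounds on $M$ and $\|A\|$, and the number and degrees of the polynomials that describe the graph of $g$.

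**Theorem 2.** Suppose Assumption 1 holds and $b\notin\mathcal E$. Suppose also that one of the following holds:

- (a) $\mathcal X$ is convex and (1.1) is feasible;
- (b) $\|Ax^0-b\|\le 1/(16\kappa(b))$.

Then there is $K\ge1$ such that, whenever

$$K\le\alpha\le\gamma/K,$$

Algorithm 1 has the following properties.

1. The sequence $(x^t,y^t)$ is bounded, and all its limit points are KKT points.
2. For every $\epsilon\in(0,1]$, an $\epsilon$-stationary solution appears within $K\gamma^2/\epsilon^2$ iterations.
3. If $f$ is also definable, the whole sequence converges.

One can take $K$ to be a polynomial in $\kappa(b)$ whose coefficients depend only on $m,N,\|A\|,M,G,L_f$.

For semialgebraic $g$ and a random $b$ with bounded density, the two theorems give $K=\operatorname{poly}(1/\eta)$ with probability at least $1-\eta$. Condition (a) concerns only the domain, so $g$ itself may be nonconvex. For a nonconvex domain some condition on $x^0$ is needed, because $\|Ax-b\|$ may have infeasible local minimizers.

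Theorem 2 is proved in Section 3, and Theorem 1 in Sections 4 and 5.

## 3. Convergence Analysis

In this section $\lambda=2\kappa(b)$, $\theta=\alpha/\gamma$ and $r^t=Ax^t-b$. The hypotheses give $\gamma\ge K^2$, $\theta\le1/K$ and $1/\alpha\le1/K$. The letter $C$ denotes constants that are polynomial in $\lambda$, with coefficients as in Theorem 2. They do not depend on $K,\alpha,\gamma$ or $t$.

### 3.1. The Potential Function

A dual step raises $L$ by $\alpha\|r^{t+1}\|^2$. To pay for this, we construct in Lemma 2 a Lipschitz function $Y(x)$ that predicts the multiplier, and we use

$$
\phi^t=L(x^t;y^t)+\frac4\gamma\|y^t-Y(x^t)\|^2 .
$$

For smooth problems, such functions go back to Fletcher [10] and to Di Pillo and Grippo [7], with $Y$ the least-squares multiplier. Here $Y$ comes from (2.2). The algorithm never evaluates it.

### 3.2. The Descent Lemma

Let $\Delta^t=x^{t+1}-x^t$ and $D_t=L(x^t;y^t)-L(x^{t+1};y^t)$. The following estimates are standard [3].

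**Lemma 1 (Primal Descent).** We have $D_t\ge\frac p4\|\Delta^t\|^2$. There is

$$
\xi^{t+1}\in\nabla f(x^{t+1})+A^T(y^t+\gamma r^{t+1})+\hat\partial g(x^{t+1})
$$

with $\|\xi^{t+1}\|\le2\sqrt N\,p\|\Delta^t\|$. Consequently,

$$
\gamma\|\Delta^t\|^2\le CD_t,\qquad\|\xi^{t+1}\|^2\le C\gamma D_t. \tag{3.1}
$$

*Proof.* The gradient of $H(\cdot;y^t)$ is $p/2$-Lipschitz. Comparing $x_i^{t+1}$ with $x_i^t$ in the $i$th subproblem shows that this update lowers $L$ by at least $\frac p4\|\Delta_i^t\|^2$. By the optimality condition of the subproblem, we may take

$$
\xi_i^{t+1}=\nabla_{x_i}H(x^{t+1};y^t)-\nabla_{x_i}H(x^t(i);y^t)-p\Delta_i^t.
$$

Then $\|\xi^{t+1}\|\le(\sqrt N/2+1)p\|\Delta^t\|$. Finally, $2\gamma\|A\|^2\le p\le C\gamma$ gives (3.1). ∎

### 3.3. The Primal and Dual Error Bounds

**Lemma 2 (Dual Error Bound).** There are a constant $\sigma\le C$ and a map $Y:\mathcal X\to\mathbb R^m$ such that

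$$
\|Y(x)\|\le\sigma,\qquad\|Y(x)-Y(x')\|\le\sigma\,d(x,x'),
$$

and, whenever $\|Ax-b\|<1/\lambda$ and $\xi\in\nabla f(x)+A^Ty+\partial g(x)$,

$$
\|y-Y(x)\|\le\sigma\|\xi\|. \tag{3.2}
$$

*Proof.* Let $\mathcal T$ be the set of all $(x,y,\xi)$ satisfying the two conditions before (3.2). Each element gives a KKT triple $(x,y,w)$ with $w=\nabla f(x)-\xi$. By (2.1),

$$1+\|w+A^Ty\|\le(1+\lambda\|A\|)(1+G+\|\xi\|).$$

Put $\Lambda=\lambda(1+\lambda\|A\|)(1+G+L_f+M)$. From (2.1), (2.2) and $d\le M$, any two elements of $\mathcal T$ satisfy

$$
\|y\|\le\Lambda(1+\|\xi\|),\qquad\|y-y'\|\le\Lambda\big(d(x,x')+\|\xi\|+\|\xi'\|\big). \tag{3.3}
$$

Following McShane's extension formula [23], define for $j=1,\dots,m$

$$
Y_j(x)=\min\Big\{\Lambda,\ \inf_{(x',y',\xi')\in\mathcal T}\big[y_j'+\Lambda d(x,x')+\Lambda\|\xi'\|\big]\Big\}. \tag{3.4}
$$

This function is $\Lambda$-Lipschitz for $d$. The first inequality in (3.3) gives $|Y_j|\le\Lambda$.

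Now let $(x,y,\xi)\in\mathcal T$. Using this element in the infimum gives $Y_j(x)\le y_j+\Lambda\|\xi\|$. By (3.3), both entries of the minimum are at least $y_j-\Lambda\|\xi\|$. The lemma follows with $\sigma=\sqrt m\,\Lambda$. ∎

Since $g$ may be discontinuous, $d(x^t,x^{t+1})$ is not controlled by $\|\Delta^t\|$. It is controlled by the decrease $D_t$.

**Lemma 3 (Primal Error Bound).** If $\|r^{t+1}\|<1/\lambda$, then $d(x^t,x^{t+1})^2\le CD_t$.

*Proof.* If $D_t>1$, use $d\le M$. Suppose $D_t\le1$. Lemma 2 gives $\|y^t+\gamma r^{t+1}\|\le\sigma(1+\|\xi^{t+1}\|)$. Hence $\|\nabla_xH(x^{t+1};y^t)\|\le C(1+\|\xi^{t+1}\|)$. Since $g=L-H$,

$$
|g(x^t)-g(x^{t+1})|\le D_t+C(1+\|\xi^{t+1}\|)\|\Delta^t\|+\frac p4\|\Delta^t\|^2 .
$$

By Lemma 1, both the right-hand side and $\|\Delta^t\|$ are at most $C\sqrt{D_t}$. ∎

The multiplier bounds also imply the error bound of [36]. The next statement is independent of Algorithm 1.

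**Corollary 1.** Suppose Assumption 1 holds, $g$ is the indicator function of a convex set $\mathcal X$, and $b\in A\mathcal X\setminus\mathcal E$. Fix any $\gamma\ge0$ and $p>L_f$, and define

$$
x(y,z)=\arg\min_x\ L(x;y)+\frac p2\|x-z\|^2,\qquad x(z)=\arg\min_{x\in\mathcal X,\,Ax=b}\ f(x)+\frac p2\|x-z\|^2 .
$$

Then there is $\sigma_s$ such that

$$\|x(y,z)-x(z)\|\le\sigma_s\|Ax(y,z)-b\|\qquad\text{for all }y\in\mathbb R^m,\ z\in\mathcal X .$$

*Proof.* Write $x=x(y,z)$, $x'=x(z)$ and $r=Ax-b$. If $\|r\|\ge1/\lambda$, then $\|x-x'\|\le M\lambda\|r\|$. Assume now that $\|r\|<1/\lambda$.

The point $b$ is interior to $A\mathcal X$. Otherwise a supporting hyperplane would give $\bar y\ne0$ such that $(x',s\bar y,0)$ is a KKT triple for all $s>0$, contradicting (2.1). Hence $x'$ has a multiplier $y'$.

Let $w=\nabla f(x)+p(x-z)$, and define $w'$ in the same way from $x'$. Then $(x,y+\gamma r,w)$ and $(x',y',w')$ are KKT triples. By (2.1) and (2.2), $\|y+\gamma r-y'\|\le c\|x-x'\|$ with $c$ independent of $y$ and $z$. Monotonicity of the normal cone gives

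$$(p-L_f)\|x-x'\|^2\le\|y+\gamma r-y'\|\,\|r\|\le c\|x-x'\|\,\|r\|.\qquad∎$$

The CRCQ enters [36] only through a local form of this inequality. It can therefore be dropped from the convergence theorems there when $\mathcal X$ is definable and $b\notin\mathcal E$.

### 3.4. Sufficient Decrease of Potential Function

**Lemma 4.** Let $K$ be large enough. For every $t$,

$$
\phi^t\ge\underline F-1+\frac\gamma4\|r^{t+1}\|^2+\frac1\gamma\|y^t\|^2. \tag{3.5}
$$

If $\|r^{t+1}\|<1/\lambda$, then

$$
\phi^t-\phi^{t+1}\ge\frac12D_t+\frac\alpha2\|r^{t+1}\|^2. \tag{3.6}
$$

*Proof.* Write $r=r^{t+1}$. We have

$$L(x^t;y^t)\ge L(x^{t+1};y^t)\ge\underline F+\frac\gamma4\|r\|^2-\frac1\gamma\|y^t\|^2.$$

Also $4\|y^t-Y(x^t)\|^2\ge2\|y^t\|^2-4\sigma^2$. These give (3.5) once $\gamma\ge4\sigma^2$.

For (3.6), set

$$e=y^t-Y(x^{t+1}),\qquad\zeta=e+\gamma r,\qquad\eta=Y(x^{t+1})-Y(x^t).$$

Then $y^{t+1}-Y(x^{t+1})=(1-\theta)e+\theta\zeta$ and $y^t-Y(x^t)=e+\eta$. By convexity of the squared norm,

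$$
\phi^{t+1}-\phi^t\le-D_t+\alpha\|r\|^2+\frac4\gamma\Big(\theta\|\zeta\|^2-\theta\|e\|^2+2\|e\|\|\eta\|\Big).
$$

Since $\gamma r=\zeta-e$, Young's inequality gives

$$
\frac{3\alpha}2\|r\|^2\le\frac{3\theta}\gamma\big(\|e\|^2+\|\zeta\|^2\big),\qquad\frac8\gamma\|e\|\|\eta\|\le\frac\theta\gamma\|e\|^2+\frac{16}\alpha\|\eta\|^2 .
$$

The terms in $\|e\|^2$ cancel, and we obtain

$$
\phi^{t+1}-\phi^t\le-D_t-\frac\alpha2\|r\|^2+\frac{7\theta}\gamma\|\zeta\|^2+\frac{16}\alpha\|\eta\|^2 .
$$

By (3.2) and (3.1), $\|\zeta\|^2\le C\gamma D_t$. By Lemmas 2 and 3, $\|\eta\|^2\le CD_t$. The last two terms are therefore at most $C(\theta+1/\alpha)D_t$, which is at most $D_t/2$ for large $K$. ∎

**Lemma 5.** Let $\delta=1/(8\lambda)$, and let $K$ be large enough. Under (a) or (b), there is $t_0\le\lceil\sqrt K\rceil$ with $\|r^{t_0}\|\le\delta$ and $\|y^{t_0}\|\le\delta\gamma$.

Under (b) one takes $t_0=0$. Case (a) is proved in Appendix A.

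**Proof of Theorem 2.** By Lemma 5, for large $K$,

$$
\phi^{t_0}\le\underline F+C+10\delta^2\gamma<\underline F-1+\frac\gamma{4\lambda^2}.
$$

If $\phi^t\le\phi^{t_0}$, then (3.5) gives $\|r^{t+1}\|<1/\lambda$, and (3.6) gives $\phi^{t+1}\le\phi^t$. By induction, (3.6) holds for all $t\ge t_0$. Summing it and using (3.5),

$$\sum_{t\ge t_0}\big(D_t+\alpha\|r^{t+1}\|^2\big)\le\gamma/2 .$$

By (3.1),

$$\sum_{t\ge t_0}\big(\|\xi^{t+1}\|^2+\|r^{t+1}\|^2\big)\le C\gamma^2 .$$

Thus at most $C\gamma^2/\epsilon^2$ iterates after $t_0$ fail to be $\epsilon$-stationary. This proves part 2.

The sequence $y^t$ is bounded by (3.5), and $\Delta^t$, $r^t$ and $\xi^t$ tend to zero. Suppose $(x^t,y^t)\to(\bar x,\bar y)$ along a subsequence. Comparing $x_i^{t+1}$ with $\bar x_i$ in the $i$th subproblem gives $\limsup g_i(x_i^{t+1})\le g_i(\bar x_i)$ along it. By lower semicontinuity, $g(x^{t+1})\to g(\bar x)$. Passing to the limit in Lemma 1 shows that $(\bar x,\bar y)$ is a KKT point. This proves part 1.

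Part 3 is proved in Appendix B. Every lower bound imposed on $K$ is polynomial in $\lambda$. ∎

## 4. Proof of the Weak Multiplier Bound

In Sections 4 and 5, $\lambda\ge1$ is a variable, and $C$ denotes constants independent of $\lambda$. We use the following standard facts [8].

- **(O1)** A set described by a first-order formula in definable sets is definable.
- **(O2)** For a definable family of subsets of $\mathbb R$, there is $\nu$ such that each member is a union of at most $\nu$ points and intervals.
- **(O3)** A definable set-valued map with nonempty values has a definable selection.
- **(O4)** A definable map on $U\subseteq\mathbb R^m$ is $C^1$ on an open set $U'\subseteq U$ with $\dim(U\setminus U')<m$. A definable subset of $\mathbb R^m$ has dimension less than $m$ exactly when it has measure zero.
- **(O5)** A semialgebraic function of one variable grows at most polynomially at infinity.

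**Lemma 6.** Let $h_a:U_a\to\mathbb R^k$ be a definable family of maps, with all $U_a$ contained in one cube of $\mathbb R^m$. The following hold with $C$ independent of $a$.

1. If the maps are uniformly bounded, then $\operatorname{vol}\{u\in U_a:\|Jh_a(u)\|>\lambda\}\le C/\lambda$.
2. If the family is semialgebraic, then $\operatorname{vol}\{u\in U_a:\|Jh_a(u)\|>\lambda\|h_a(u)\|\}\le C/\lambda$.

*Proof.* Put $\lambda'=\lambda/\sqrt{mk}$. Some entry of $Jh_a$ has modulus at least $\|Jh_a\|/\sqrt{mk}$. By Fubini's theorem, it suffices to treat the restrictions $\varphi$ of the coordinates of $h_a$ to lines parallel to the axes. These restrictions form a definable family.

For part 1, consider the set where $\varphi$ is locally $C^1$ and $|\varphi'|>\lambda'$. By (O2) it consists of at most $\nu$ intervals. Each has length at most $2\sup|\varphi|/\lambda'$.

For part 2, the zeros of $\varphi$ at which $\varphi'\neq0$ are isolated and can be ignored. The set where $\varphi$ is locally $C^1$ and $|\varphi'|>\lambda'|\varphi|>0$ again consists of at most $\nu$ intervals. We claim that $\lambda'$ times their length is uniformly bounded.

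Otherwise, for every $T>0$ there are $\varphi$, $\lambda'$ and a segment $[s_0,s_1]$ in this set with $\lambda'(s_1-s_0)\ge T$. By (O3) they can be chosen semialgebraically in $T$. Integrating $\varphi'/\varphi$ shows that

$$\max\{\varphi(s_1)/\varphi(s_0),\ \varphi(s_0)/\varphi(s_1)\}\ge e^T.$$

The left-hand side is a semialgebraic function of $T$, which contradicts (O5). ∎

Call a KKT triple *regular* if its defining inclusion holds with $\hat\partial g$.

**Lemma 7.** Let $x(\cdot)$ map a neighborhood of $u\in\mathbb R^m$ into $\mathcal X$. Suppose $h=(x,\,g\circ x)$ is differentiable at $u$ and $(x(u),y,w)$ is a regular KKT triple. Then

$$
Jh(u)^T(w+A^Ty,\,1)=0. \tag{4.1}
$$

If $Ax(\cdot)$ is the identity map, then

$$
y=-Jh(u)^T(w,1). \tag{4.2}
$$

*Proof.* By the definition of $\hat\partial g$,

$$\langle(w+A^Ty,1),\,h(u')-h(u)\rangle\ge o(\|u'-u\|).$$

The left-hand side is differentiable in $u'$ at $u$, so its gradient there is zero. This is (4.1). Substituting $A\,Jx(u)=I$ gives (4.2). ∎

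Let $\mathcal B_1(\lambda)$ be the set of $u$ such that some regular KKT triple with $Ax=u$ violates (2.1).

**Lemma 8.** $\operatorname{vol}\mathcal B_1(\lambda)\le C/\lambda$.

*Proof.* By (O1) and (O3), select a violating triple as a definable function of $(u,\lambda)$. The resulting maps $h=(x,g\circ x)$ are bounded by $M$. For fixed $\lambda$, (O4) shows that Lemma 7 applies at almost every $u\in\mathcal B_1(\lambda)$. There, (4.2) gives $\|y\|\le\|Jh\|(1+\|w\|)$, so $\|Jh\|>\lambda$. Now apply Lemma 6.1. ∎

## 5. Proof of the Strong Multiplier Bound

### 5.1. A Perturbation Bound for Pairs

For $\tau\ge0$, let $\mathcal B_2(\lambda,\tau)$ be the set of $u$ such that some pair of regular KKT triples with $Ax=u$ and $d(x,x')=\tau$ violates (2.2). Let $\mathcal B_2(\lambda)=\bigcup_{\tau\ge0}\mathcal B_2(\lambda,\tau)$.

We move both points with $u$ while keeping their distance fixed. Their difference divided by $\tau$ is then a bounded definable map, however small $\tau$ is.

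**Lemma 9.** We have $\operatorname{vol}\mathcal B_2(\lambda,\tau)\le C/\lambda$, with $C$ independent of $\tau$. If $g$ is semialgebraic, then also $\operatorname{vol}\mathcal B_2(\lambda)\le C/\lambda$.

*Proof.* Select a violating pair definably in $(u,\lambda,\tau)$. Put $h=(x,g\circ x)$, $h'=(x',g\circ x')$ and $v'=(w'+A^Ty',1)$. At almost every $u\in\mathcal B_2(\lambda,\tau)$, both maps are differentiable in $u$. Applying (4.1) to $h'$ and using $A\,Jx=I$, we get

$$
0=(Jh')^Tv'=y'+Jh^T(w',1)-J(h-h')^Tv'.
$$

Combining this with (4.2) gives

$$
\|y-y'\|\le\|Jh\|\,\|w-w'\|+\|J(h-h')\|\big(1+\|w'+A^Ty'\|\big).
$$

The pair violates (2.2), and $\|h-h'\|=d(x,x')$. Hence

$$
\|Jh\|>\lambda\qquad\text{or}\qquad\|J(h-h')\|>\lambda\|h-h'\|. \tag{5.1}
$$

By Lemma 6.1, the first case occupies volume at most $C/\lambda$. If $\tau=0$, then $h=h'$ and the second case does not occur. If $\tau>0$, apply Lemma 6.1 to the maps $(h-h')/\tau$, whose values have norm one.

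For semialgebraic $g$, select a violating pair on $\mathcal B_2(\lambda)$ without prescribing its distance. Then (5.1) holds almost everywhere by the same computation, and Lemma 6.2 bounds the volume of the second case. ∎

### 5.2. The Exceptional Set

**Proof of Theorem 1.** Put $\mathcal B(\lambda)=\mathcal B_1(\lambda)\cup\mathcal B_2(\lambda)$. These sets shrink as $\lambda$ grows.

Every KKT triple $(x,y,w)$ is a limit of regular triples $(x_k,y,w_k)$ with $g(x_k)\to g(x)$. The condition $\|Ax-b\|<1/\lambda$ is open, and (2.1) and (2.2) pass to such limits. Therefore

$$
\operatorname{dist}(b,\mathcal B(\lambda))\ge1/\lambda\quad\Longrightarrow\quad\kappa(b)\le\lambda. \tag{5.2}
$$

*Part 1.* Let $\mathcal B_3(\lambda)$ be the set of $u$ that belong to $\mathcal B_2(\lambda,\tau)$ for all sufficiently small $\tau>0$. Lemma 9 and Fatou's lemma give $\operatorname{vol}\mathcal B_3(\lambda)\le C/\lambda$. Take

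$$u\notin\mathcal B_1(\lambda)\cup\mathcal B_2(\lambda,0)\cup\mathcal B_3(\lambda).$$

The set $\{\tau>0:u\in\mathcal B_2(\lambda,\tau)\}$ is a finite union of points and intervals, and it contains no interval with left endpoint $0$. So it misses $(0,\tau_0)$ for some $\tau_0\in(0,1]$. Thus (2.2) holds for all regular pairs with $Ax=u$ and $d(x,x')<\tau_0$.

For the remaining pairs, apply (2.1) to the regular KKT triple $(x,\,y-y',\,w+A^Ty')$. This gives

$$\|y-y'\|\le\lambda\|w-w'\|+\lambda\big(1+\|w'+A^Ty'\|\big).$$

When $d(x,x')\ge\tau_0$, this implies (2.2) with constant $\lambda/\tau_0$. Hence $u\notin\mathcal B(\lambda/\tau_0)$.

The excluded points have volume at most $3C/\lambda$, and $\lambda$ is arbitrary. So the definable function

$$\kappa_0(u)=\inf\{\lambda\ge1:u\notin\mathcal B(\lambda)\}$$

is finite almost everywhere. By (O4), it is continuous on an open set of full measure. It is bounded near each $b$ in that set, so (5.2) gives $\kappa(b)<\infty$.

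Thus $\mathcal E$ has measure zero. It is definable by (O1), so its dimension is less than $m$. It is closed because, if $\lambda$ is admissible in Definition 2 at $b$, then $2\lambda$ is admissible at every point within $1/(2\lambda)$ of $b$.

*Part 2.* By (5.2),

$$\{\kappa>\lambda\}\subseteq\mathcal B(\lambda)+[-1/\lambda,1/\lambda]^m.$$

Lemmas 8 and 9 give $\operatorname{vol}\mathcal B(\lambda)\le C/\lambda$. Add the cube one coordinate segment at a time. By (O2), every line in the current direction meets the current set in at most $\nu$ points and intervals, so its length grows by at most $2\nu/\lambda$. All these sets lie in a fixed cube. By Fubini's theorem, each of the $m$ steps adds volume at most $C/\lambda$.

Finally, the pairs $(g,A)$ with given dimensions, bounds, and number and degrees of polynomials form finitely many semialgebraic families. Include their coefficients among the parameters in each use of (O2), (O3) and Lemma 6. The constant is then the same for all of them. ∎

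## 6. Convergence of the Classical ADMM

For two weakly convex blocks, neither a small dual step nor a proximal term is needed. A function is *$\ell$-weakly convex* if adding $\frac\ell2\|\cdot\|^2$ makes it convex.

> **Algorithm 2 (Classical ADMM).** Choose $\gamma>0$ and $x_2^0\in\mathcal X_2$, and set $y^0=0$. For $t=0,1,2,\dots$:
>
> 1. $x_1^{t+1}=\arg\min_{x_1}L(x_1,x_2^t;y^t)$;
> 2. $x_2^{t+1}=\arg\min_{x_2}L(x_1^{t+1},x_2;y^t)$;
> 3. $y^{t+1}=y^t+\gamma(Ax^{t+1}-b)$.

**Theorem 3.** Suppose Assumption 1 holds with $N=2$ and $f(x)=f_1(x_1)+f_2(x_2)$. Suppose each $g_i$ is weakly convex and Lipschitz on its domain, and each $A_i$ has full column rank. Let (1.1) be feasible and $b\notin\mathcal E$. Put $\hat x^t=(x_1^{t+1},x_2^t)$. Then, for every sufficiently large $\gamma$ and every starting point:

1. The sequence $(\hat x^t,y^t)$ is bounded, and all its limit points are KKT points.
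2. Some $\hat x^t$ with $t=\mathcal O(1/\epsilon^2)$ is $\epsilon$-stationary.
3. If $f$ is also definable, the whole sequence converges.

The proof uses the monotonicity of ADMM residuals [12]. Adding such a residual to the potential is an idea from [14].

*Proof.* Let each $F_i=f_i+g_i$ be $\ell$-weakly convex, and let $\|A_ix_i\|\ge\mu\|x_i\|$ with $\mu>0$. Put $\lambda=2\kappa(b)$. The constants $B$ and $C$ below do not depend on $\gamma$. For $t\ge1$, set

$$s^t=A\hat x^t-b,\qquad\Delta=\hat x^{t+1}-\hat x^t,\qquad r=Ax^{t+1}-b.$$

Then $y^{t+1}-y^t=\gamma r$ and $r=s^t+A_2\Delta_2=s^{t+1}-A_1\Delta_1$. The optimality conditions read

$$
-A_1^T(y^t+\gamma s^t)\in\partial F_1(\hat x_1^t),\qquad-A_2^Ty^t\in\partial F_2(\hat x_2^t). \tag{6.1}
$$

*Step 1: two basic estimates.* Weak convexity, applied to (6.1) at $t$ and $t+1$, gives

$$\langle r+s^{t+1}-s^t,A_1\Delta_1\rangle+\langle r,A_2\Delta_2\rangle\le\frac\ell\gamma\|\Delta\|^2.$$

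The left-hand side equals $\langle s^{t+1},s^{t+1}-s^t\rangle$. Hence

$$
\|s^{t+1}\|^2-\|s^t\|^2+\|s^{t+1}-s^t\|^2\le\frac{2\ell}\gamma\|\Delta\|^2. \tag{6.2}
$$

The two subproblems are $(\gamma\mu^2-\ell)$-strongly convex, so

$$
L(\hat x^{t+1};y^{t+1})-L(\hat x^t;y^t)\le\gamma\|r\|^2-\frac{\gamma\mu^2-\ell}2\|\Delta\|^2. \tag{6.3}
$$

*Step 2: the multiplier bounds.* By (6.1), $(\hat x^t,y^t,w^t)$ is a KKT triple for $w^t=\nabla f(\hat x^t)+(\gamma A_1^Ts^t,0)$. If $\|s^t\|<1/\lambda$, then (2.1) gives $\|y^t\|\le C(1+\gamma\|s^t\|)$. So, for a large enough $B$,

$$
|L(\hat x^t;y^t)-\underline F|\le B+\frac B2\gamma\|s^t\|^2. \tag{6.4}
$$

If also $\|s^{t+1}\|<1/\lambda$, apply (2.2) with the triple at time $t$ as the primed one. Since $g$ is Lipschitz on its domain, we get, after increasing $B$,

$$
2\|r\|^2\le B\|s^{t+1}-s^t\|^2+B\big(\gamma^{-2}+\|s^t\|^2\big)\|\Delta\|^2. \tag{6.5}
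$$

Define

$$\psi^t=L(\hat x^t;y^t)-\underline F+B\gamma\|s^t\|^2,\qquad\delta=\min\{1/(4\lambda),\ \mu/\sqrt{8B}\}.$$

Suppose $\|s^t\|\le\delta$ and $\gamma$ is large. Then (6.2) gives $\|s^{t+1}\|\le2\delta<1/\lambda$. Combining (6.2), (6.3) and (6.5),

$$
\begin{aligned}
\psi^t-\psi^{t+1}&\ge\gamma\|r\|^2+\Big(\frac{\gamma\mu^2-\ell}2-2B\ell-\frac B\gamma-B\gamma\delta^2\Big)\|\Delta\|^2\\
&\ge\gamma\|r\|^2+\frac{\gamma\mu^2}4\|\Delta\|^2.
\end{aligned} \tag{6.6}
$$

*Step 3: reaching a small residual.* Let $\bar x$ be feasible, and put $q^t=y^t/\gamma-A_2(x_2^t-\bar x_2)$. Then $q^{t+1}=q^t+s^t$ and $\|q^1\|\le C$. Testing the subgradients in (6.1) against $\bar x-\hat x^t$ gives

$$\gamma\langle s^t,q^{t+1}\rangle\le F(\bar x)-F(\hat x^t)+\frac\ell2M^2\le C.$$

Hence $\|q^{t+1}\|^2+\|s^t\|^2\le\|q^t\|^2+2C/\gamma$. Summing shows that, for large $\gamma$, some $t_0\le C$ has $\|s^{t_0}\|\le\delta/2$.

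*Step 4: conclusion.* By (6.4), $\psi^{t_0}\le B+\frac38B\gamma\delta^2$. Suppose $\|s^t\|\le\delta$ and $\psi^t\le\psi^{t_0}$. Then (6.6) gives $\psi^{t+1}\le\psi^{t_0}$, and (6.4) at $t+1$ gives

$$\|s^{t+1}\|^2\le\tfrac34\delta^2+4/\gamma\le\delta^2.$$

By induction, (6.6) holds for all $t\ge t_0$, and $\psi^t\ge-B$. Since $\|s^{t+1}\|\le\|r\|+\|A\|\|\Delta\|$, we obtain $\sum_{t>t_0}\|s^t\|^2\le C$.

By (6.1), $\hat x^t$ is $\epsilon$-stationary once $(1+\gamma\|A\|)\|s^t\|\le\epsilon$. This proves part 2. The multipliers are bounded by Step 2, and passing to the limit in (6.1) proves part 1. Part 3 is proved in Appendix B. ∎

## 7. Examples

**The CRCQ is not generic in $b$.** Let

$$\mathcal X=\{x\in\mathbb R^4:\ -1\le x_1\le1,\ x_2^2\le x_4,\ x_3^2\le x_4,\ x_4\le1\},$$

with $Ax=x_1$ and $f(x)=x_4$. At the solution $(b,0,0,0)$, the gradients of the two quadratic constraints coincide. They are independent at nearby points with $x_2\ne0$. So the CRCQ fails for every feasible $b$, whereas $\mathcal E$ is finite by Theorem 1.

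**The exceptional set is needed.** Minimize $x_2$ over the unit disc subject to $x_1=b$. For $b=1$ there is no KKT point, so the conclusion of Theorem 2 fails. Bound (2.1) fails at $(1,0)$ for every $\lambda$, which gives $\kappa(b)\ge1/|1-b|$. The order $1/\lambda$ in Theorem 1 is therefore optimal.

**Definability is needed in Theorem 1.** Let $A=1$, and let $g$ be a convex Lipschitz function on $[0,1]$ with a dense set of kinks. At each kink, (2.2) fails with $x=x'$ and $w=w'$. Hence $\kappa(b)=\infty$ for all $b\in[0,1]$.

**What is not covered.** A degenerate polyhedral problem can have nonunique multipliers. Its right-hand side then lies in $\mathcal E$, although [35, 36] apply to it. Also, if $A\mathcal X$ has empty interior, then almost every $b$ is infeasible. For convex $\mathcal X$, one should first delete the equations that are redundant on $\mathcal X$.

## Appendix A. Proof of Lemma 5

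Assume (a), and let $\bar x$ be feasible. Then $\|r^t\|\le\|A\|M$, so $\|y^t\|\le C\gamma\theta t$.

For $\tau\in(0,1]$, the point $x_i^{t+1}+\tau(\bar x_i-x_i^{t+1})$ lies in $\mathcal X_i$. Compare it with $x_i^{t+1}$ in the $i$th subproblem, and sum over $i$. With $\xi^{t+1}$ as in the proof of Lemma 1, this gives

$$
0\le M+\tau\big\langle\nabla f(x^{t+1})+A^T(y^t+\gamma r^{t+1})-\xi^{t+1},\ \bar x-x^{t+1}\big\rangle+\frac p2\tau^2M^2 .
$$

Here $A(\bar x-x^{t+1})=-r^{t+1}$. Taking $\tau=\gamma^{-1/2}$ and using (3.1), we obtain

$$
\|r^{t+1}\|^2\le C\big(\gamma^{-1/2}+\theta t+\sqrt{D_t/\gamma}\big).
$$

Let $T=\lceil\sqrt K\rceil$, so that $\theta T\le2/\sqrt K$. Telescoping gives

$$
\sum_{t<T}D_t=L(x^0;y^0)-L(x^T;y^T)+\alpha\sum_{t<T}\|r^{t+1}\|^2\le C\gamma .
$$

So some $t<T$ has $D_t/\gamma\le C/\sqrt K$. For $t_0=t+1$, we get $\|r^{t_0}\|^2\le CK^{-1/4}$ and $\|y^{t_0}\|\le C\gamma K^{-1/2}$. The lemma follows for large $K$. ∎

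## Appendix B. Convergence of the Whole Sequence

We use the Kurdyka–Łojasiewicz inequality [1, 2] in the following form. Let $\Phi$ be lower semicontinuous and definable, let $\Phi^*\in\mathbb R$, and let $Z$ be a bounded set. Then there are $\eta>0$ and an increasing concave function $\chi\ge0$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, such that

$$\chi'(\Phi(z)-\Phi^*)\operatorname{dist}(0,\partial\Phi(z))\ge1\qquad\text{for all }z\in Z\text{ with }0<\Phi(z)-\Phi^*<\eta.$$

The next lemma is the usual consequence [1, 3].

**Lemma 10.** Let $\Phi$ be as above. Let $z^t$ be a bounded sequence along which $\Phi$ is finite, nonincreasing and bounded below. Put $\beta_t=(\Phi(z^t)-\Phi(z^{t+1}))^{1/2}$. If $\operatorname{dist}(0,\partial\Phi(z^{t+1}))\le c\beta_t$ for a constant $c$, then $\sum_t\beta_t<\infty$.

*Proof.* Let $\Phi^*=\lim\Phi(z^t)$. We may assume $\Phi(z^t)>\Phi^*$ for all $t$. For large $t$, the inequality above forces $\beta_{t-1}>0$, and concavity gives

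$$
\chi(\Phi(z^t)-\Phi^*)-\chi(\Phi(z^{t+1})-\Phi^*)\ge\frac{\beta_t^2}{c\beta_{t-1}}\ge\frac{2\beta_t-\beta_{t-1}}c .
$$

Sum over $t$. ∎

In the two proofs below, the constants in $\mathcal O(\cdot)$ may depend on $\alpha$ and $\gamma$.

**Proof of Theorem 2, part 3.** In (3.4), replace $d(x,x')$ by $\|(x-x',\,\omega-g(x'))\|$. This extends $Y$ to a definable $\sigma$-Lipschitz map $Y(x,\omega)$ on $\mathbb R^{n+1}$. Put

$$
Q(x,\omega,y)=\frac4\gamma\|y-Y(x,\omega)\|^2,\qquad\Phi=H(x;y)+\omega+\iota_{\operatorname{epi}g}(x,\omega)+Q,
$$

where $\iota$ denotes the indicator function. For $z^t=(x^t,g(x^t),y^t)$ we have $\Phi(z^t)=\phi^t$.

By Lemma 1, the function $\Phi-Q$ has the subgradient $(\xi^{t+1}+\alpha A^Tr^{t+1},\,0,\,r^{t+1})$ at $z^{t+1}$. Since $Q$ is locally Lipschitz, the sum rule [28] gives

$$\partial(\Phi-Q)\subseteq\partial\Phi+\partial(-Q).$$

Every element of $\partial(-Q)(z^{t+1})$ has norm at most $\frac8\gamma(1+\sigma)\|y^{t+1}-Y(x^{t+1})\|$. For $t\ge t_0$, (3.2) gives

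$$\|y^{t+1}-Y(x^{t+1})\|\le\sigma\|\xi^{t+1}\|+\gamma\|r^{t+1}\|.$$

By (3.1) and (3.6), the quantities $\|\xi^{t+1}\|$, $\|r^{t+1}\|$ and $\|\Delta^t\|$ are all $\mathcal O(\beta_t)$. So Lemma 10 applies, and the increments of $(x^t,y^t)$ are summable. ∎

**Proof of Theorem 3, part 3.** Take $\Phi(x,y)=L(x;y)-\underline F+B\gamma\|Ax-b\|^2$ and $z^t=(\hat x^t,y^t)$, so that $\Phi(z^t)=\psi^t$. By (6.1), $\operatorname{dist}(0,\partial\Phi(z^{t+1}))=\mathcal O(\|s^{t+1}\|)$. By (6.6), both $\|s^{t+1}\|$ and $\|z^{t+1}-z^t\|$ are $\mathcal O(\beta_t)$ for $t\ge t_0$. Lemma 10 shows that the increments are summable. ∎
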